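# The Cost of Optimal Item Ranking in the Rasch Model without Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much testing is needed to rank test items by the entropy of student responses under the Rasch model. Vats, Lan, Studer, and Baraniuk showed that a large class needs none if the ability density is symmetric and unimodal about zero. We determine the cost of removing this assumption, for $Q$ items with known, bounded difficulties whose mean entropies differ by at least $\epsilon$. For an arbitrary ability distribution, $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ pilot items of freely chosen difficulty are sufficient and, in the worst case, necessary as $\epsilon\to0$. We also find the exact leading term under exponential and Gaussian tail bounds. The lower bound covers adaptive, randomized algorithms with any number of students. The matching algorithm is non-adaptive, asks each student at most two questions, and needs $O(\epsilon^{-2}\log Q)$ students. With only one question per student, we exhibit two items that require $\Theta(\epsilon^{-2}(\log\log(1/\epsilon))^2)$ students to rank.**

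## I. Introduction

An instructor who builds a short test from a large bank would like to know which items are the most informative about the class. Vats, Lan, Studer, and Baraniuk [1] measure informativeness by the entropy of the responses under the Rasch model [2]. The resulting ranking, Optimal-Rank, depends on the unknown abilities of the students. Their main theorem states that Rank-Rasch, which sorts the $Q$ items by absolute difficulty, reproduces this ranking with high probability once there are order $E_{\min}^{-2}\log Q$ students. Here $E_{\min}$ is the smallest gap between mean entropies.

The theorem requires an ability density that is symmetric and unimodal about zero. Without this assumption, the instructor has to learn about the class, and can do so with a *pilot test*. The question is how small the pilot can be if the guarantee of [1] is to survive.

Our main contribution is a lower bound on the number of pilot items, together with an algorithm, Pilot-Rank, that matches its leading constant. The lower bound persists when the ability density is within a factor $1\pm o(1)$ of a symmetric unimodal one. For banks of bounded difficulty, Pilot-Rank needs the same order of students as in [1] and at most two responses from each. We also show that one response per student is not enough for this rate, and we find the exact order of the loss for a two-item bank.

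It is classical that a $k$-item Rasch test identifies only $k$ functionals of the ability distribution [3]. For panel logit models, exponentially small upper bounds on the resulting ambiguity in average effects are known under conditions on the design [4], [5]. If all pilot items have the same difficulty, our problem becomes the polynomial approximation of $x\log x$, which is familiar from entropy estimation [6]. Free difficulties lead instead to rational approximation, whose root-exponential rates go back to Newman [7]. Our constant for unrestricted abilities is the one suggested by Stahl's rate $\exp(-2\pi\sqrt{\alpha n})$ for $x^\alpha$ [8]. Tapered poles and their relation to sigmoids are discussed in [9], [10].

These approximation results concern noiseless, deterministic problems. Here the lower bound must withstand randomized, adaptive designs. The upper bound must exploit the ability tails, serve all banks at once, and keep a bounded variance when items are sampled across students as in [11].

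Section II recalls the model, and Section III describes Pilot-Rank. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. The Rasch Model

There are $N$ students with abilities $a_1,\dots,a_N$ and a bank of $Q$ items with difficulties $\mu_1,\dots,\mu_Q$. A student of ability $a$ answers an item of difficulty $\mu$ correctly with probability $\psi(a-\mu)$, where $\psi(x)=1/(1+e^{-x})$. Responses are independent given the abilities. The entropy of such a response is $h(a-\mu)$, where
$$h(x)=-\psi(x)\log\psi(x)-\psi(-x)\log\psi(-x).$$
Optimal-Rank outputs the ranking $\sigma^{\rm opt}$ that sorts $S_i=\sum_j h(a_j-\mu_i)$ in decreasing order. For i.i.d. abilities, define
$$g(\mu)=\mathbb E\,h(a-\mu),\qquad E_{\min}=\min_{i\ne i'}|g(\mu_i)-g(\mu_{i'})|.$$

## III. Ranking Items using a Pilot Test

We replace the assumptions of [1] by the following.

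(B1) The difficulties $\mu_i$ are known and lie in $[-L,L]$, for a fixed $L\ge1$.

(B2) The abilities are i.i.d. from an unknown distribution with $\mathbb P(|a|>t)\le2\exp(-\beta t^\gamma)$ for all $t\ge0$. The constants $\beta\ge0$ and $\gamma\in[1,2]$ are fixed and known.

When $\beta=0$, (B2) allows every distribution.

An *algorithm with $k$ pilot items* introduces at most $k$ items, with real difficulties of its choice. Two items of equal difficulty count as two. It may give each item once to any of the $N$ students, and all its choices may be adaptive and randomized. It then outputs a ranking $\sigma$ of the bank. We call it *$\epsilon$-reliable* for the bank if $\mathbb P(\sigma=\sigma^{\rm opt})\ge3/4$ whenever (B2) holds and $E_{\min}\ge\epsilon$.

Let $R(t)=\mathbb E\,\psi(a-t)$ be the pass rate at difficulty $t$, and let $J=-R'$. Since $\psi'=\psi(1-\psi)$, the value $J(t)$ is the probability of passing the first and failing the second of two items of difficulty $t$. All our results rest on the identity
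$$g(\mu)=\int_0^\infty\frac{R(\mu-t)-R(\mu+t)}{e^t-1}\,dt=\int_{-\infty}^\infty w(t-\mu)J(t)\,dt,\tag{1}$$
where $w(t)=-\log(1-e^{-|t|})$.

To verify (1), note that
$$\frac{\psi(x+t)-\psi(x)}{e^t-1}=\psi(x)\psi(-x-t),$$
whose integral over $t>0$ is $-\psi(x)\log\psi(x)$. Adding the same formula for $-x$, and averaging over $x=a-\mu$, gives the first equality. Integration by parts gives the second.

A *probe* is a single item or a pair of equally difficult items. It yields a binary outcome with mean $R(t)$, $1-R(t)$, or $J(t)$. Pilot-Rank uses $n$ probes with means $z_p$, sampling probabilities $q_p$, and coefficients $c_p(\mu)$. In the Appendix we choose them so that, for all $|\mu|\le L$ and all distributions satisfying (B2),
$$\Big|\sum_p c_p(\mu)z_p-g(\mu)\Big|\le\frac\epsilon4,\qquad\sum_p\frac{c_p(\mu)^2}{q_p}\le C,\qquad q_p\ge\frac1{2n}.\tag{2}$$

> **Ranking Items using a Pilot Test (Pilot-Rank)**
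>
> Step 1. Independently for each student $j$, draw a probe $p_j$ from $q$ and record its outcome $Z_j$.
>
> Step 2. Sort the items by decreasing $\widehat g(\mu_i)=\frac1N\sum_j c_{p_j}(\mu_i)Z_j/q_{p_j}$.

Throughout, the positive constants $c$ and $C$ depend only on $L,\beta,\gamma$ and the tolerance $\eta$ below. Asymptotic notation refers to $\epsilon\to0$.

## IV. Optimality of Pilot-Rank

Section IV-A determines the number of pilot items. Section IV-B determines the number of responses needed from each student.

### A. Main Theoretical Result

Let $\Lambda=\log(1/\epsilon)$ and $W(t)=|t|+\beta|t|^\gamma$, and let $T>0$ solve $W(T)=\Lambda$. Define
$$K=\frac1{2\pi^2}\int_{-T}^T\big(\Lambda-W(t)\big)\,dt.\tag{3}$$
We have $T\le\Lambda$ and $T\to\infty$. Since $W$ is convex and nonnegative,
$$\frac{\Lambda T}{2\pi^2}\le K\le\frac{\Lambda T}{\pi^2}.\tag{4}$$

**Theorem 1.** *Fix $\eta>0$ and let $\epsilon$ be sufficiently small. For every $N$, an algorithm with $k$ pilot items that is $\epsilon$-reliable for the bank $\{-1,1\}$ has*
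$$k\ge(1-\eta)K.$$
*If, in addition, $N\ge\epsilon^{-2}$ and all pilot difficulties lie in $[-L,L]$, then $k\ge\exp((1-\eta)T/2)$.*

**Theorem 2.** *Fix $\eta>0$ and let $\epsilon$ be sufficiently small. There is a choice of probes, independent of the bank, that uses at most $(1+\eta)K$ pilot items and for which Pilot-Rank satisfies*
$$\mathbb P(\sigma=\sigma^{\rm opt})\ge1-4Q\exp(-cN\epsilon^2)$$
*whenever (B1)–(B2) hold and $E_{\min}\ge\epsilon$.*

The idea behind Theorem 1 is that each pilot item reveals a single linear functional of the ability distribution, however many students answer it. We construct a random density whose entropy ranking cannot be recovered from $k$ such functionals. Theorem 2 follows from a quadrature rule for (1). Table I evaluates the bounds.

**TABLE I.** Number of pilot items, with $\Lambda=\log(1/\epsilon)$.

| Ability tails | Optimal number (leading term) | Lower bound for pilots in $[-L,L]$, $N\ge\epsilon^{-2}$ |
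|---|---|---|
| Arbitrary ($\beta=0$) | $\Lambda^2/(2\pi^2)$ | $\epsilon^{-1/2+o(1)}$ |
| Exponential ($\gamma=1$) | $\Lambda^2/(2\pi^2(1+\beta))$ | $\epsilon^{-1/(2+2\beta)+o(1)}$ |
| Gaussian ($\beta=\frac12$, $\gamma=2$) | $(2\Lambda)^{3/2}/(3\pi^2)$ | $\exp\big((1-o(1))\sqrt{\Lambda/2}\big)$ |

*Remark 1.* For $N\ge\epsilon^{-2}$, the proof of Theorem 1 uses only densities $f$ with $\sup|f/f_0-1|=o(1)$, where $f_0$ is a fixed symmetric unimodal density. In the last row of Table I, $f_0$ can be the standard normal density. Thus exactly normal abilities require no pilot, while abilities known to be normal within one percent require about $(2\Lambda)^{3/2}/(3\pi^2)$ items.

*Remark 2.* Formula (3) is a water-filling rule: our pilot places about $(\Lambda-W(t))/(2\pi^2)$ items per unit of difficulty near $t$. Very easy and very hard items are essential, although Rank-Rasch ranks them last. The final column of Table I applies to every pilot drawn from a pool of bounded difficulty, including one chosen by the batch-adaptive procedure of [1].

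*Remark 3.* It is noted in [1] that Rank-Rasch is also nearly optimal for the Fisher information criterion. Without symmetry, the two criteria have different costs. The mean Fisher information of item $i$ is $J(\mu_i)$. The function $J$ is bounded and analytic in a strip, so it is within $\epsilon^2$ of its interpolant at $O(\Lambda)$ Chebyshev points of $[-L,L]$. Hence $O(\Lambda)$ pilot items suffice for that criterion in a large enough class.

### B. One Response per Student

**Theorem 3.** *Consider the bank $\{-1,1\}$, with no limit on the number of pilot items. The smallest $N$ for which an $\epsilon$-reliable algorithm exists is $\Theta(\epsilon^{-2})$ if each student answers at most two items, and*
$$\Theta\big(\epsilon^{-2}(\log\log(1/\epsilon))^2\big)$$
*if each student answers at most one.*

*Remark 4.* The two forms of (1) explain this gap. Two responses measure $J$, which enters through the square-integrable kernel $w$. One response measures only $R$, which enters through a kernel with a $1/t$ singularity. A perturbation of $R$ of size $\epsilon$ can oscillate at a frequency of order $\Lambda$, and the singularity amplifies it by a factor of order $\log\Lambda$. This is the classical logarithmic growth of conjugate functions.

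## V. Conclusion

For banks of bounded difficulty, the guarantee of [1] extends to arbitrary ability distributions at the cost of a pilot test. The smallest possible pilot has $(1+o(1))K$ items, and two responses per student are necessary and sufficient to retain the $\epsilon^{-2}$ class size.

These results are asymptotic, and the lower-order terms of our construction dominate at classroom accuracies. They also assume exactly calibrated pilot items. The best designs at moderate $\epsilon$, and the effect of calibration error, remain open.

## Appendix

We use the function $\varphi(t)=-\log|\tanh(t/4)|$. It decreases in $|t|$ and satisfies $\int_{\mathbb R}\varphi=\pi^2$.

### A. Proof of Theorem 1

Squared Blaschke products are a standard tool for quadrature lower bounds [12], [13], and Gaussian priors are a standard way to handle adaptive linear measurements [14]. We combine the two. Lemmas 1 and 2 are stated and proved after the main argument.

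Fix $0<\theta\le\min(\eta/7,1/100)$, and put $\kappa=1+\theta$ and $\delta=\epsilon^{1-\theta}$. Suppose that an $\epsilon$-reliable algorithm satisfies one of the following:

(a) $k\le(1-7\theta)K$;

(b) $N\ge\epsilon^{-2}$, the pilot lies in $[-L,L]$, and $k\le e^{(1-7\theta)T/2}$.

The algorithm collects at most $Nk$ responses. In case (a), Lemma 1 and (4) therefore give $N\ge1/(9\epsilon^2\Lambda^2)$. In both cases, $N\delta^2\to\infty$.

*Step 1: Two random densities.* Let $f_0(a)\propto(1+a^2)^{-2}e^{-\beta|a|^\gamma}$. We use only that $f_0$ is even, that $f_0(a)\ge c(1+a^2)^{-2}e^{-\beta|a|^\gamma}$, and that $\int_{|a|>t}f_0\le e^{-\beta t^\gamma}$. The last property follows from $(t+s)^\gamma\ge t^\gamma+s^\gamma$.

The map $\zeta(z)=\tanh(z/(4\kappa))$ takes the strip $|\operatorname{Im}z|<\pi\kappa$ onto the unit disc. For a real sequence $x$, define
$$X_x(z)=\operatorname{sech}\Big(\frac z{4\kappa}\Big)\sum_{n\ge0}x_n\zeta(z)^n,\qquad\|x\|_*=\sup_{|\operatorname{Im}z|\le\pi}\Big|\frac{X_x(z)}{z^2+25}\Big|.$$
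The squared moduli of the coefficients of the $x_n$ sum to $1/\cos(\operatorname{Im}z/(2\kappa))$. Hence $\|x\|_*\le C\|x\|_2$.

If $\xi$ has i.i.d. standard normal entries, then also $\mathbb E\|\xi\|_*^2\le C$. Indeed, the sub-mean-value inequality bounds $\|\xi\|_*^2$ by a constant times the area integral of $|X_\xi(z)/(z^2+25)|^2$ over $|\operatorname{Im}z|\le\pi(1+\theta/2)$, and this integral has finite expectation. The same estimate shows that the truncations of $\xi$ converge to $\xi$ in mean square in $\|\cdot\|_*$.

Let $\Phi(z)=(z^2+25)^{-3}\exp(-\beta(z^2+25)^{\gamma/2})$. For $z=t+iy$ with $|y|\le4$, we have $\operatorname{Re}(z^2+25)^{\gamma/2}=|t|^\gamma+O(1)$, because $\gamma\le2$. Thus $|\Phi(z)|$ is within constant factors of $(1+t^2)^{-3}e^{-\beta|t|^\gamma}$. In the notation of Lemma 2, put
$$G_x=\epsilon^\theta\Phi X_x,\qquad f_x=f_0+\widetilde G_x .$$
Then $\int f_x=1$ and $|\widetilde G_x|\le C\epsilon^\theta\|x\|_*f_0$.

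For every bounded $F$, the integral $\int F\widetilde G_x$ is therefore the inner product of $x$ with a vector in $\ell^2$. By the convergence just noted, this also holds almost surely for $x=\xi$. Since $f_0$ and $h$ are even, the entropy gap under $f_x$ has the form
$$g(-1)-g(1)=\langle v,x\rangle.$$
The vector $\epsilon^{-\theta}v$ does not depend on $\epsilon$, and it is nonzero by (5) below.

Let $\Pi$ be the orthogonal projection onto $v^\perp$, and put
$$\bar x=\delta v/\|v\|_2^2,\qquad\xi^\pm=\Pi\xi\pm\bar x.$$
We have $\|\bar x\|_2=O(\epsilon^{1-2\theta})$, so $\mathbb E\|\xi^\pm\|_*^2\le C$. With probability $1-o(1)$, therefore, $|f_{\xi^\pm}/f_0-1|\le\epsilon^{\theta/2}$ everywhere. On this event, $f_{\xi^\pm}$ is a density that satisfies (B2) and has entropy gap $\pm\delta$.

Since $N\delta^2\to\infty$, Hoeffding's inequality shows that $\sigma^{\rm opt}$ follows the sign of the gap with probability $1-o(1)$. The algorithm thus identifies the sign in $\xi^\pm$ with probability at least $3/4-o(1)$ under each alternative.

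*Step 2: Each item reveals one number.* Let $\nu_1,\nu_2,\dots$ be the pilot difficulties in order of introduction. As a function of $a$, the probability of any response pattern on the first $l$ items has the form $p(e^a)/\prod_{i\le l}(e^a+e^{\nu_i})$, where $p$ is a polynomial of degree at most $l$.

The products $\prod_{i\le j}\psi(a-\nu_i)$, $0\le j\le l$, form a basis of this space, since their numerators vanish at zero to distinct orders. The pattern probabilities are thus determined by
$$M_j=\int f_x(a)\prod_{i\le j}\psi(a-\nu_i)\,da=\text{known constant}+\langle v_j,x\rangle,\qquad j\le l.$$

The algorithm can consequently be simulated from at most $k$ adaptively chosen measurements $\langle v_j,x\rangle$. When item $l$ is introduced, the simulator reads $M_l$. It then draws each student's potential response to that item, conditionally on the student's potential responses to the earlier items, and reveals responses as the algorithm requests them. If the measurements do not define a probability law, it stops with an arbitrary output. The simulation is exact whenever $f_x$ is a density.

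*Step 3: An invisible perturbation.* We claim that every admissible list of at most $k$ difficulties has a vector $x^*$ with
$$\|x^*\|_2\le1,\qquad\langle v_j,x^*\rangle=0\ \text{ for all }j,\qquad\langle v,x^*\rangle\ge\tau:=c\,\epsilon^{1-2\theta}T^{-6}.\tag{5}$$
Write $b_\nu(z)=\tanh((z-\nu)/(4\kappa))$ and $B=\prod_ib_{\nu_i}$. Define $x^*$ by
$$X_{x^*}(z)=B(z)^2\,b_{-1}(z)\,b_1(z)\,\frac1{2T}\int_{-T}^T\operatorname{sech}\Big(\frac{z-s}{4\kappa}\Big)ds.$$

The function $\operatorname{sech}((z-s)/(4\kappa))$ equals $X_x$ for the unit vector $x_n=\operatorname{sech}(s/(4\kappa))\zeta(s)^n$. Each $b_\nu$ is a real Blaschke factor in $\zeta$, so multiplication by it preserves the $\ell^2$ norm of the coefficients. Hence $\|x^*\|_2\le1$.

By partial fractions in $e^a$, each product in Step 2 is a linear combination of $1$ and the derivatives $\partial_\nu^r\psi(a-\nu)$ at $\nu=\nu_i$, with $r$ less than the multiplicity of $\nu_i$. The corresponding derivatives of $G_{x^*}$ vanish. Lemma 2, differentiated under the integral, gives $\langle v_j,x^*\rangle=0$.

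Identity (1) extends by linearity to integrable signed densities. Since $G_{x^*}(\pm1)=0$, it gives the absolutely convergent integral
$$\langle v,x^*\rangle=\int G_{x^*}(t)\,[w'(t+1)-w'(t-1)]\,dt,\qquad w'(t)=-\frac{\operatorname{sgn}t}{e^{|t|}-1}.$$
The bracket has the sign of $t^2-1$, as does $b_{-1}b_1$. Their product has positive limits at $\pm1$ and is at least $ce^{-|t|}$ everywhere. The average of the sech functions is at least $c/T$ on $[-T,T]$. Therefore
$$\langle v,x^*\rangle\ge c\,\epsilon^\theta T^{-6}I,\qquad I=\frac1{2T}\int_{-T}^TB(t)^2e^{-W(t)}dt.$$
It remains to show that $I\ge c\,\epsilon^{1-3\theta}$.

In case (a), we use $\int_{\mathbb R}-\log|b_\nu|=\kappa\pi^2$. Jensen's inequality, (3), and (4) give
$$I\ge\epsilon\exp\Big(\frac{\pi^2(K-\kappa k)}T\Big)\ge\epsilon\exp\Big(\frac{6\theta\pi^2K}T\Big)\ge\epsilon^{1-3\theta}.$$

In case (b), consider $(1-4\theta)T\le t\le(1-3\theta)T$. On this interval,
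$$B(t)^2\ge1-4ke^{-(t-L)/(2\kappa)}\ge1-Ce^{-\theta T}\ge\tfrac12,$$
and $W(t)\le(1-3\theta)\Lambda$ by convexity. Hence $I\ge(\theta/4)\epsilon^{1-3\theta}$. This proves (5).

*Step 4: The sign cannot be found.* Fix the simulator's randomness, so that each $v_j$ is a function of the earlier measurements. Along any run, put $y=\delta x^*/\langle v,x^*\rangle$. Then $y=\Pi y+\bar x$ and $\langle v_j,y\rangle=0$, so
$$\langle v_j,\bar x\rangle=-\langle\Pi v_j,y\rangle,\qquad\|y\|_2\le\delta/\tau.\tag{6}$$

By successive linear combinations of the measurements, we may assume that the vectors $\Pi v_j$ are orthonormal. A combination with $\Pi v_j=0$ takes the value zero under both alternatives by (6), and is discarded.

Given the past, measurement $j$ now has law $\mathcal N(\pm\langle v_j,\bar x\rangle,1)$. By the chain rule, (6), and Bessel's inequality, the Kullback–Leibler (KL) divergence between the two laws of the measurements is
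$$2\,\mathbb E\sum_j\langle v_j,\bar x\rangle^2\le2\delta^2/\tau^2=O(\epsilon^{2\theta}T^{12})=o(1).$$
By Pinsker's inequality, the two output laws have total variation distance $o(1)$. This contradicts Step 1. □

**Lemma 1.** *For small $\epsilon$, an $\epsilon$-reliable algorithm for the bank $\{-1,1\}$ that collects at most $r$ responses has $r\ge1/(9\epsilon^2)$.*

*Proof.* The point masses at $\pm3\epsilon$ satisfy (B2). Since $h'(x)=-x\psi'(x)$, they give opposite optimal rankings, with $E_{\min}=(6\psi'(1)+o(1))\epsilon\ge\epsilon$. Since $\psi'\le1/4$, each response contributes at most $(6\epsilon)^2/8$ to the KL divergence. Reliability forces a total variation distance of at least $1/2$, and hence a divergence of at least $1/2$. □

The next lemma is a form of Stieltjes inversion.

**Lemma 2.** *Let $G$ be analytic near the strip $|\operatorname{Im}z|\le\pi$, real on $\mathbb R$, and $O(1/(1+|z|^2))$ on the strip. Then $\widetilde G(a)=-\frac1\pi\operatorname{Im}G(a+i\pi)$ satisfies*
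$$\int\widetilde G(a)\,da=0,\qquad\int\widetilde G(a)\psi(a-t)\,da=G(t)\quad(t\in\mathbb R).$$

*Proof.* We have $2\pi i\,\widetilde G(a)=G(a-i\pi)-G(a+i\pi)$. Integrate $G(z)$ and $G(z)/(1-e^{t-z})$ around the strip. The kernel $1/(1-e^{t-z})$ equals $\psi(a-t)$ at $z=a\pm i\pi$. Its only pole in the strip is at $t$, with residue one. □

### B. Proof of Theorem 2

Take the probes of Lemma 3 below. The summands of $\widehat g(\mu_i)$ are i.i.d. By (2), their second moment is at most $C$, and their absolute value is at most $\sqrt{2Cn}\le1/\epsilon$. Bernstein's inequality and the bias bound in (2) give
$$\mathbb P\big(|\widehat g(\mu_i)-g(\mu_i)|\ge\epsilon/2\big)\le2e^{-cN\epsilon^2}.$$
Hoeffding's inequality gives the same bound for $S_i/N$. Outside these $2Q$ events, both $\sigma$ and $\sigma^{\rm opt}$ sort the values $g(\mu_i)$. □

**Lemma 3.** *For each $\eta>0$ and all small $\epsilon$, the conditions (2) can be met with at most $(1+\eta)K$ items.*

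*Proof.* Fix $0<\theta\le\min(\eta/60,1/100)$. Choose a constant $d>1$ with $2\int_{1/d}^d\varphi\ge(1-\theta)\pi^2$, and put $M=L+d+2$. We split the last integral in (1) at $\pm M$. Each probe receives a mass $\omega_p$, from which we define $q_p$ at the end.

*Step 1: The center.* Place pair probes at the $n_0$ Gauss–Legendre nodes of $[-M,M]$. Let $\omega_p$ be the Gauss weights and $l_p$ the Lagrange polynomials, and put
$$c_p(\mu)=\int_{-M}^Mw(t-\mu)l_p(t)\,dt.$$
The $l_p$ are orthogonal with $\int l_p^2=\omega_p$. Bessel's inequality gives $\sum c_p^2/\omega_p\le\|w\|_2^2<\infty$.

The function $J$ is analytic and bounded by $1/2$ on $|\operatorname{Im}t|\le\pi/2$. By Bernstein's approximation theorem, for some $n_0=O(\Lambda)$ it is within $\epsilon^2$ on $[-M,M]$ of a polynomial of degree less than $n_0$. Orthogonality then shows that its interpolant is within $2\sqrt{2M}\epsilon^2$ of $J$ in $L^2[-M,M]$. By Cauchy–Schwarz, the center contributes a bias of $O(\epsilon^2)$.

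*Step 2: Blocks.* The left tail is treated by reflection, with $1-R(-t)$ in place of $R(t)$. The right tail equals
$$w(M-\mu)R(M)-\int_M^\infty\frac{R(t)}{e^{t-\mu}-1}\,dt.\tag{7}$$
The first term takes one single-item probe, to which we give mass one.

Starting at $M$, cut the integral into blocks of length $\sqrt T$ until an endpoint reaches or passes $(1+\theta)T$. Then add one final block of length $2\Lambda$. The rest of the integral is $O(\epsilon^2)$ and is dropped.

Consider a block with left endpoint $u$. If it is not the final block, put
$$\rho=\frac{(\Lambda-W(u))_+}{2\pi^2}+\theta\Lambda,$$
and let $t_1,\dots,t_r$ be the points of $\rho^{-1}\mathbb Z$ within distance $d$ of the block. For the final block, put $r=0$. Let $B(t)=\prod_i\tanh((t-t_i)/4)$. We claim that
$$B(t)^2\le\min\{1,\epsilon^{1+\theta}e^{W(u)}\}\ \text{ on the block},\qquad B(\mu)^{-2}\le Ce^\Lambda\ \text{ for }|\mu|\le L.\tag{8}$$

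For the final block, this holds because $W(u)\ge(1+\theta)\Lambda$. For the other blocks, the $i$th grid point on either side of $t$ is within distance $i/\rho$. Since $\rho\ge d$ for small $\epsilon$,
$$-\log B(t)^2\ge4\sum_{1\le i\le\rho d}\varphi(i/\rho)\ge2(1-\theta)\pi^2\rho\ge(\Lambda-W(u))_++\theta\Lambda.$$
Also, every $t_i$ is at least $\mu+2$, so $-\log B(\mu)^2\le2\varphi(2)+\pi^2\rho\le C+\Lambda$. This proves (8).

*Step 3: Quadrature on a block.* Change variables to $s=e^t$, and let $\lambda$ be the measure $ds/s$ on the block. With $s_i=e^{t_i}$ and $m=\lceil\Lambda\rceil$, define
$$P(s)=(s-e^u)^m\prod_i(s-s_i),\qquad\Omega(s)=s^{2m}\Big[\prod_i(\sqrt s-\sqrt{s_i})^4+\prod_i(\sqrt s+\sqrt{s_i})^4\Big].$$
The bracket is even in $\sqrt s$. Hence $\Omega$ is a polynomial of degree $2(r+m)$, positive for $s>0$, and
$$\frac{\Omega(s)}{P(s)^2}=\Big(\frac s{s-e^u}\Big)^{2m}(B^2+B^{-2}),\qquad B=\prod_i\frac{\sqrt s-\sqrt{s_i}}{\sqrt s+\sqrt{s_i}}.\tag{9}$$

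Let $\lambda'$ be the positive measure for which $\lambda'/\Omega$ is the $(r+m)$-point Gauss rule of $\lambda/\Omega$. For real $z<e^u$, the error $\Delta(z)=\int(s-z)^{-1}d(\lambda-\lambda')(s)$ satisfies
$$|\Delta(z)|\le\frac{|\Omega(z)|}{P(z)^2}\int\frac{P(s)^2}{\Omega(s)}\,\frac{d\lambda(s)}{s-z}.\tag{10}$$

This is a known bound for rational interpolants of Markov functions, which builds on work of Gonchar; see [15, Eq. (2.4)]. For a direct proof, note that
$$\frac{\Omega(s)-\Omega(z)P(s)^2/P(z)^2}{s-z}$$
is a polynomial of degree less than $2(r+m)$, so the Gauss rule integrates it exactly. Thus $\Delta(z)$ is $\Omega(z)/P(z)^2$ times the Gauss error for $P(s)^2/(s-z)$. That error is nonnegative, because the derivative of order $2(r+m)$ is positive. It is at most the integral in (10), because the Gauss weights are positive.

On the block, (9) gives $P^2/\Omega\le B^2$. For $z\le e^L$, we have $\int d\lambda/(s-z)\le2e^{-u}$. Therefore (8) and (10) yield
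$$|\Delta(z)|\le2\min\{1,\epsilon^{1+\theta}e^{\beta u^\gamma}\}\,|\Omega(z)|/P(z)^2.$$

At $z=-e^a$, the square root in (9) is imaginary, so $|B|=1$ and
$$|\Omega(z)|/P(z)^2\le2\psi(a-u)^{2m}\le2\cdot4^{-m}+2\cdot\mathbf 1\{a>u\}.$$
At $z=e^\mu$, (8) and (9) give $\Omega(z)/P(z)^2\le C(e^2-1)^{-2m}e^\Lambda\le C4^{-m}$. Since $4^{-m}\le\epsilon^{1+\theta}$, assumption (B2) implies
$$|\Delta(e^\mu)|+\mathbb E|\Delta(-e^a)|\le C\epsilon^{1+\theta}.$$

Finally,
$$\frac{\psi(a-t)}{e^{t-\mu}-1}=\frac{e^{a+\mu}}{e^a+e^\mu}\Big(\frac1{s-e^\mu}-\frac1{s+e^a}\Big),$$
and the prefactor is at most $e^L$. Replacing $\lambda$ by $\lambda'$ thus changes (7) by $O(\epsilon^{1+\theta})$. We accordingly place a single-item probe at $\log s$ for each atom $s$ of $\lambda'$, with
$$c_p(\mu)=-\frac{\lambda'(\{s\})}{se^{-\mu}-1},\qquad\omega_p=\frac{\lambda'(\{s\})}s.$$
There are $O(\sqrt T)$ blocks, so the total bias is $o(\epsilon)$.

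*Step 4: Variance and size.* Since $\Omega(0)=0$, (10) gives $\Delta(0)=0$. The masses in a block therefore sum to the integral of $e^{-t}$ over that block. Moreover, $|c_p|\le2e^L\omega_p$ for these probes. Over all probes, we obtain $\sum\omega_p\le2M+4$ and $\sum c_p^2/\omega_p\le C$. The choice
$$q_p=\frac1{2n}+\frac{\omega_p}{2\sum_{p'}\omega_{p'}}$$
then satisfies (2).

The final block uses $m$ items, and each other block uses at most $\rho(\sqrt T+2d)+1+m$. By monotonicity of $W$, the blocks on one side satisfy
$$\sum\sqrt T\,(\Lambda-W(u))_+\le\pi^2K+\Lambda\sqrt T.$$
The total number of items is thus at most $K+2\theta(1+\theta)\Lambda T+O(\Lambda\sqrt T)$. By (4), this is at most $(1+60\theta)K$ for small $\epsilon$. □

### C. Proof of Theorem 3

The claim for two responses follows from Theorem 2 and Lemma 1. We now allow one response per student.

*Upper bound.* For $\mu=\pm1$ and an integer $n\ge1$, define
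$$\mathcal A(F)=\int_0^{1/n^2}\frac{F(\mu-t)-F(\mu+t)}{e^t-1}\,dt.$$
Then $|\mathcal A(F)|\le2n^{-2}\|F'\|_\infty$, with norms taken on $[-2,2]$. Markov's polynomial inequality gives $|\mathcal A(p)|\le\|p\|_\infty$ when $\deg p\le n$. By the Hahn–Banach and Riesz theorems, a signed measure of total variation at most one represents $\mathcal A$ on these polynomials.

For some $n=O(\Lambda)$, every pass rate $R$ admits such a polynomial with $\|R-p\|_\infty+\|R'-p'\|_\infty\le\epsilon^2$. To see this, approximate $J$ as in Lemma 3 and integrate. The signed measure therefore represents $\mathcal A(R)$ up to $O(\epsilon^2)$.

The rest of the first integral in (1) integrates $R$ against a measure of total variation $2w(n^{-2})=O(\log\Lambda)$. Hence there is a known signed measure $\chi$ with
$$g(-1)-g(1)=\int R\,d\chi+O(\epsilon^2),\qquad\|\chi\|=O(\log\Lambda).$$

Give each student one item, with difficulty drawn independently from $|\chi|/\|\chi\|$. Multiply the response by $\|\chi\|$ and by the sign of $\chi$ at that difficulty, and average. By Hoeffding's inequality, $N=C\epsilon^{-2}\log^2\Lambda$ suffices for this average and $\sigma^{\rm opt}$ both to follow the sign of the gap with probability at least $3/4$.

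*Lower bound.* Let $\operatorname{Si}(z)=\int_0^z(\sin s)/s\,ds$. For a large constant $A$, put
$$\alpha=\frac{A\epsilon}{\log\Lambda},\qquad G(z)=\alpha\,e^{-(\beta+1)z^2}\operatorname{Si}\big(\Lambda(z-1)/4\big).$$
Since $|(\sin s)/s|\le e^{|\operatorname{Im}s|}$ and $\pi/4<1$,
$$|\widetilde G|\le C\alpha\Lambda e^{\pi\Lambda/4}f_0=o(1)f_0.$$
By Lemma 2, $f_\pm=f_0\pm\widetilde G$ are densities satisfying (B2). Their pass rates are $R_\pm=R_0\pm G$, where $R_0$ is the pass rate under $f_0$.

Insert $G$ into the first integral in (1). The function $\operatorname{Si}$ is odd, positive on $(0,\infty)$, and at least $0.9$ on $[1,\infty)$. At $\mu=1$, the integral is therefore at most
$$-c\alpha\int_{4/\Lambda}^1\frac{dt}t\le-c\alpha\log\Lambda.$$
At $\mu=-1$, it is $O(\alpha)$, because $G=O(\alpha)$ on $\mathbb R$ and $G'=O(\alpha)$ on $[-2,0]$. The entropy gaps under $f_\pm$ thus have opposite signs and size at least $cA\epsilon$.

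Lemma 1 gives $N\ge1/(9\epsilon^2)$. For large enough $A$, we have $E_{\min}\ge\epsilon$, and Hoeffding's inequality shows that $\sigma^{\rm opt}$ follows the sign of the gap with probability at least $7/8$. A reliable algorithm must then identify $f_\pm$ with probability at least $5/8$ under each alternative.

Each response comes from a new student. Given the past and the chosen difficulty $t$, it is Bernoulli with mean $R_\pm(t)$. Since $f_\pm\ge f_0/2$ and $f_0$ is even, we have $R_\pm(1-R_\pm)\ge ce^{-|t|}$. Each response therefore contributes at most
$$\frac{4G(t)^2}{R_-(t)(1-R_-(t))}\le C\alpha^2$$
to the KL divergence. The chain rule and Pinsker's inequality give $N\ge c/\alpha^2$, which is of order $\epsilon^{-2}\log^2\Lambda$. □
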